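# On the Existence of Optimal Slicing Policies: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal sliced mutual information maximizes the average information between one-dimensional projections of two random vectors over a constrained set of slicing policies. Fayad and Ibrahim (2023) show that the maximum is attained, using convergence results for the differential entropy of bounded densities with controlled tails. We give a short, self-contained proof that uses no entropy estimates. It assumes only that the pair has a density, that its mutual information is finite, and that some policy is feasible. The idea is that slicing the integrand of the full mutual information gives a dominating function for the integrand of each slice. We also prove existence when uniform density bounds and a logarithmic moment are imposed on the slices of such a pair instead of finite mutual information, and we show by example that assumptions on the two marginals alone do not suffice.

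## 1 Introduction

Sliced mutual information (Goldfeld and Greenewald, 2021) measures the dependence of $X$ and $Y$ by averaging $\mathcal I(\theta^\top X;\phi^\top Y)$ over uniformly random directions. Fayad and Ibrahim (2023) instead optimize the law of the directions under a diversity constraint. Their Theorem 1 states that an optimal law exists. Since the feasible set is compact, the difficulty is to control $\mathcal I(\theta^\top X;\phi^\top Y)$ as the directions vary.

**Earlier work.** Fayad and Ibrahim split this quantity into three differential entropies. They outline a proof that each is finite, upper semicontinuous and lower semicontinuous, following Godavarti and Hero (2004), Piera and Parada (2009), and Ghourchian et al. (2017). Godavarti (2026) derives those entropy theorems from uniform integrability and Vitali's theorem. A second route is due to Goldfeld et al. (2022, Lemma 2). Assuming finite Fisher information and second moments, they obtain a Lipschitz bound from the Wasserstein continuity of entropy. Tsur et al. (2023) use that bound to show that max-sliced mutual information is attained.

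**Our approach.** We keep the mutual information in one piece. Write $\mathcal I(X;Y)=\int h$ with $h\ge0$. The integrand of a slice lies below the corresponding slice of $h$, and the slices of a fixed integrable function vary continuously in $L^1$. Dominated convergence then gives continuity. No truncation, tail estimate, smoothness or entropy convergence theorem is needed. Unlike the Lipschitz route, this gives no modulus of continuity.

The ingredients are classical. The pointwise bound is the log-sum inequality (Cover and Thomas, 2006), and the use of a moving dominating function goes back to Pratt (1960). The compactness step follows Fayad and Ibrahim. The closest general principle we know is due to Shirokov (2022, 2023): quantum channels preserve convergence of relative entropy to a finite limit. Lemma 2 below can be viewed as a classical instance of that principle, applied to rotated copies of one pair of densities. We prove it directly.

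## 2 Preliminaries

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ be random vectors, and put $d=d_x+d_y$. Densities are taken with respect to Lebesgue measure, and logarithms are natural. Set $K=\mathbb S^{d_x-1}\times\mathbb S^{d_y-1}$. For $s=(\theta,\phi)\in K$, define
$$L_s(x,y)=(\theta^\top x,\phi^\top y),\qquad g(s)=\mathcal I(\theta^\top X;\phi^\top Y).$$
We call $L_s(X,Y)$ a *slice*.

For $a,b\ge 0$, let
$$F(a,b)=a\log\frac ab-a+b=\sup_{t\in\mathbb Q}\big\{ta-(e^t-1)b\big\},\tag{1}$$
with $F(0,b)=b$ and $F(a,0)=\infty$ for $a>0$. For $a,b>0$, the supremum is computed by letting $t\to\log(a/b)$. The function $F$ is nonnegative, and it is continuous on $\{b>0\}$. For probability densities $p$ and $q$, we have $KL(p\|q)=\int F(p,q)$.

## 3 Optimal Slicing Policies

**Definition 1** (Fayad and Ibrahim, 2023). Fix $\omega_X,\omega_Y\in[0,\pi/2]$. Let $\Sigma$ be the set of Borel probability measures $\sigma$ on $K$ such that, for independent samples $(\theta,\phi)$ and $(\theta',\phi')$ from $\sigma$,
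$$\mathbb E\arccos|\theta^\top\theta'|\ge\omega_X,\qquad \mathbb E\arccos|\phi^\top\phi'|\ge\omega_Y.\tag{2}$$
The optimal sliced mutual information is
$$\mathcal{SI}^*(X;Y)=\sup_{\sigma\in\Sigma}\int_K g\,d\sigma .$$
A policy $\sigma\in\Sigma$ is *optimal* if it attains this supremum.

Any existence statement needs $\Sigma\neq\emptyset$. This holds, for example, when $d_x,d_y\ge2$ and $\omega_X,\omega_Y\le\pi/4$: make each marginal uniform on two orthogonal vectors.

**Theorem 1.** *Suppose that $(X,Y)$ has a density and $\mathcal I(X;Y)<\infty$. Then $g$ is continuous on $K$, and an optimal slicing policy exists whenever $\Sigma\ne\emptyset$.*

We take the hypotheses of the original theorem from its proof (Fayad and Ibrahim, 2023, Appendix A.1). They are bounded densities and the tail control of Godavarti and Hero, which comes from a finite moment. The following logarithmic moment is weaker than a moment of any positive order:
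$$\mathbb E\log\big(1+\|(X,Y)\|\big)<\infty.\tag{3}$$
When the original hypotheses are placed on the pair $(X,Y)$, they are a special case of ours.

**Corollary 1.** *If $(X,Y)$ has a bounded density and satisfies (3), then the conclusions of Theorem 1 hold.*

The density bound can also be placed on the slices. The next statement covers that version, including the pointwise convergence of sliced densities assumed in the original argument.

**Proposition 1.** *Assume (3), and suppose that every slice has a density $p_s\le M$, with $M$ independent of $s$. Suppose also that either $(X,Y)$ has a density, or $p_{s_n}\to p_s$ a.e. whenever $s_n\to s$. Then an optimal slicing policy exists whenever $\Sigma\neq\emptyset$.*

It is not enough to bound the marginal densities, or to bound each sliced density separately.

**Proposition 2.** *There is a pair $(X,Y)\in\mathbb R^2\times\mathbb R$ with a density and finite moments of all orders, such that $X$, $Y$ and every slice have bounded densities, but no optimal policy exists for $\omega_X=\omega_Y=0$.*

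All proofs are in Appendix A. The proof of Theorem 1 is contained in A.1 and uses nothing from the later subsections.

## A Proofs & Mathematical Details

### A.1 Proof of Theorem 1

*Proof.* Since $K$ is a compact metric space, its probability measures form a weakly sequentially compact set (Billingsley, 1999). If $\sigma_n\to\sigma$ weakly, then $\sigma_n\otimes\sigma_n\to\sigma\otimes\sigma$ weakly. The expectations in (2) are integrals of continuous functions against $\sigma\otimes\sigma$. Hence $\Sigma$ is closed, and so it is sequentially compact.

We turn to the continuity of $g$. For $u\in L^1(\mathbb R^d)$, let $R_su\in L^1(\mathbb R^2)$ be obtained by integrating $u$ over the directions orthogonal to $(\theta,0)$ and $(0,\phi)$. By Fubini's theorem,
$$\int_B R_su=\int_{L_s^{-1}B}u\qquad\text{for all Borel }B\subseteq\mathbb R^2.\tag{4}$$
The map $R_s$ is linear, preserves order, and satisfies $\|R_su\|_1\le\|u\|_1$.

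**Lemma 1.** *If $u\in L^1(\mathbb R^d)$ and $s_n\to s$, then $R_{s_n}u\to R_su$ in $L^1(\mathbb R^2)$.*

*Proof.* Choose block-diagonal orthogonal matrices $O_n\to\mathrm{Id}$ whose two blocks send $\theta_n$ to $\theta$ and $\phi_n$ to $\phi$. For large $n$, rotations through the smallest angles will do. Then $L_{s_n}=L_sO_n$, so $R_{s_n}u=R_s(u\circ O_n^{-1})$ and
$$\|R_{s_n}u-R_su\|_1\le\|u\circ O_n^{-1}-u\|_1 .$$
The right side tends to zero when $u$ is continuous with compact support. Such functions are dense in $L^1$ and orthogonal maps preserve the $L^1$ norm, so it tends to zero for every $u$. $\square$

**Lemma 2.** *Under the assumptions of Theorem 1, $g$ is finite and continuous.*

*Proof.* Let $f$ be the density of $(X,Y)$, let $q$ be the product of the densities of $X$ and $Y$, and put $h=F(f,q)$. Then $\int h=\mathcal I(X;Y)<\infty$. Moreover, $R_sf$ is the density of the slice and $R_sq$ is the product of its two marginal densities. Therefore
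$$g(s)=\int_{\mathbb R^2}F(R_sf,R_sq).$$

**Step 1: Domination.** By (1), $tf-(e^t-1)q\le h$ for every rational $t$. Apply $R_s$ and take the supremum over these countably many $t$ to get
$$0\le F(R_sf,R_sq)\le R_sh\quad\text{a.e.}\tag{5}$$

**Step 2: Passage to the limit.** Let $s_n\to s$. It suffices to show that every subsequence has a further subsequence along which $g(s_n)\to g(s)$. By Lemma 1, we may therefore assume that
$$\sum_n\|R_{s_n}u-R_su\|_1<\infty\qquad\text{for }u=f,q,h.$$
All three sequences then converge a.e., and every $R_{s_n}h$ is bounded by the integrable function $R_sh+\sum_k|R_{s_k}h-R_sh|$. By (5) and dominated convergence, it remains to check that
$$F(R_{s_n}f,R_{s_n}q)\to F(R_sf,R_sq)\quad\text{a.e.}\tag{6}$$

On $\{R_sq>0\}$, this follows from the continuity of $F$. Let $B=\{R_sq=0\}$. By (4), $q=0$ a.e. on $L_s^{-1}B$. Since $F(a,0)\in\{0,\infty\}$ and $h$ is finite a.e., also $h=0$ a.e. on $L_s^{-1}B$. Thus $R_sh=0$ a.e. on $B$. By (5), almost everywhere on $B$ the right side of (6) is zero and the left side is at most $R_{s_n}h\to0$. $\square$

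Finally, take a maximizing sequence in $\Sigma$ and a subsequence converging weakly to some $\sigma^*\in\Sigma$. Since $g$ is continuous on the compact set $K$, we get $\int g\,d\sigma^*=\mathcal{SI}^*(X;Y)$. $\blacksquare$

**Remark 1.** The last paragraph only needs $g$ to be bounded and upper semicontinuous. In that case the portmanteau theorem gives $\limsup_n\int g\,d\sigma_n\le\int g\,d\sigma^*$ whenever $\sigma_n\to\sigma^*$ weakly.

### A.2 Proof of Corollary 1

*Proof.* Let $f\le M$ be the joint density, with marginals $f_X$ and $f_Y$. Take probability densities $c_1(x)\propto(1+\|x\|)^{-d_x-1}$ and $c_2(y)\propto(1+\|y\|)^{-d_y-1}$. Then
$$\begin{aligned}\mathcal I(X;Y)&\le\mathcal I(X;Y)+KL(f_X\|c_1)+KL(f_Y\|c_2)=KL(f\|c_1\otimes c_2)\\&\le\log M-\mathbb E\log c_1(X)-\mathbb E\log c_2(Y).\end{aligned}$$
This is finite by (3), so Theorem 1 applies. $\blacksquare$

### A.3 Proof of Proposition 1

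*Proof.* The map $s\mapsto p_s$ is continuous in $L^1$, by Lemma 1 in the first case and by Scheffé's lemma in the second. Hence the marginals $a_s,b_s$ of $p_s$ are also continuous in $L^1$. Let $c(t)=1/(\pi(1+t^2))$. Expanding $\log\big(p_s/(a_s\otimes b_s)\big)$ and taking expectations gives
$$g(s)=\Big[\log M-\mathbb E\log c(\theta^\top X)-\mathbb E\log c(\phi^\top Y)\Big]-\int p_s\log\frac M{p_s}-\int F(a_s,c)-\int F(b_s,c).$$
The expansion is valid because the bracket is finite by (3) and the three integrals lie in $[0,\infty]$.

The bracket is continuous in $s$ by (3) and dominated convergence. Each of the three integrands is nonnegative and depends continuously on the value of the density. By Fatou's lemma along a.e. convergent subsequences, each integral is lower semicontinuous in $s$. Thus $g\ge0$ is bounded above and upper semicontinuous, and Remark 1 applies. $\blacksquare$

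### A.4 Proof of Proposition 2

*Proof.* Let $\theta_n\in\mathbb S^1$ be the point at angle $1/n$. For $n\ge2$, choose pairwise disjoint open sets $A_n\subset\mathbb S^1$ containing $\pm\theta_n$. Choose $w_n>0$ so small that
$$w_n\big(1-(\theta^\top\theta_n)^2\big)^{-1/2}\le2^{-n}\qquad\text{for }\theta\notin A_n.\tag{7}$$
In particular $w_n\le 2^{-n}$. Put $w_1=1-\sum_{n\ge2}w_n$. For $r_n\in[0,1)$, define
$$\ell_n(\theta)=-\frac{w_n}{2}\log\big(1-r_n^2(\theta^\top\theta_n)^2\big).$$
By (7), $\ell_n\le2^{-n}$ outside $A_n$ for $n\ge2$.

Set $r_1=0$, and choose $r_2,r_3,\dots$ successively so that $\max(\ell_1+\dots+\ell_n)=1-1/n$. This is possible because the maximum is continuous in $r_n$, equals $1-1/(n-1)$ at $r_n=0$, and tends to infinity as $r_n\to1$.

Let $X\sim\mathcal N(0,I_2)$, $Z\sim\mathcal N(0,1)$ and $N$ be independent, with $\Pr[N=n]=w_n$. With $\Phi$ the standard normal distribution function, set
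$$W=r_N\theta_N^\top X+\sqrt{1-r_N^2}\,Z,\qquad Y=N+\Phi(W).$$
Given $N$, the vector $(X,W)$ is a nondegenerate Gaussian, so $(X,Y)$ has a density. The density of $Y$ equals $w_n$ on $(n,n+1)$, so it is bounded and has all moments. On $\mathbb R\times(n,n+1)$, the density of $(\theta^\top X,Y)$ is at most $w_n(1-r_n^2(\theta^\top\theta_n)^2)^{-1/2}$. By (7), this is at most $1$ for all but at most one $n$. Hence every slice has a bounded density.

The variables $Y$ and $(N,W)$ determine each other, and $N$ is independent of $X$. The formula for Gaussian mutual information therefore gives
$$g(\theta,\pm1)=\mathcal I(\theta^\top X;W\mid N)=\sum_{n\ge1}\ell_n(\theta).$$
It follows that $\sup g\ge1$. Given $\theta$, let $k$ be the index with $\theta\in A_k$, or $k=1$ if there is none. Then
$$g(\theta,\pm1)\le1-\frac1k+\sum_{n>k}2^{-n}=1-\frac1k+2^{-k}<1.$$
Point masses are feasible when $\omega_X=\omega_Y=0$, so $\mathcal{SI}^*(X;Y)=1$. But every policy has value strictly below $1$. $\blacksquare$

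## B On Higher-Dimensional Slices

Fayad and Ibrahim (2023, Appendix E) also define a version in which $\theta$ and $\phi$ are replaced by matrices $U$ and $V$ with $k\le\min(d_x,d_y)$ orthonormal columns. The constraints then use the kernel $\arccos|\mathrm{tr}(U^\top U')/k|$, and likewise for $V$. Theorem 1 holds for this version under the same assumptions: a joint density, finite mutual information and a nonempty feasible set.

Indeed, the parameter space is still compact, the kernel is continuous, and $R_s$ now maps into $L^1(\mathbb R^{2k})$. Only the choice of $O_n$ in Lemma 1 needs a comment. If $U_n\to U$, complete $U$ to an orthogonal matrix $Q=(U,U^\perp)$. For large $n$, applying Gram–Schmidt to $(U_n,U^\perp)$ gives orthogonal matrices $Q_n\to Q$ whose first $k$ columns are $U_n$. Then $QQ_n^\top\to\mathrm{Id}$ and $QQ_n^\top U_n=U$. The second block is chosen in the same way, and the rest of A.1 is unchanged.
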